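# Periodic Matching Pursuits with Prescribed Dictionary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching pursuit over the Dirac and Fourier bases of $\mathbf C^N$ removes at least a fraction $1/N$ of the residual energy at each iteration. Davis, Mallat and Avellaneda modelled its late residuals by an ergodic process, the dictionary noise. Their model predicts that the fraction removed settles at $4/N$ and that the coefficients of the residual follow an explicit logarithmic law.

We determine which rates and laws can persist on an open set of signals. Let $\mu$ be any probability law on an interval $[0,c]$ with second moment one, and fix an accuracy. For a set of dimensions $N$ of density one, we construct a nonempty open set of signals whose pursuits never terminate and eventually repeat up to scale. At every late iteration, and to the given accuracy, the fraction removed is $c^2/N$ and the normalized coefficient moduli in both bases have law $\mu$. This holds however ties are broken.

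In these dimensions the one-step bound $1/N$ is therefore asymptotically sharp for the long-run rate, even if a null set of signals is discarded, and no countable family of invariant measures describes almost all non-terminating pursuits. The open sets may be very small. We make no claim about the behavior of most signals.

## 1 Introduction

A matching pursuit [8] expands a signal by repeatedly subtracting its projection on the dictionary vector with which it is best correlated. To decide when to stop the expansion, one would like to know what the residual looks like after many iterations and how fast it then decreases. Both questions involve the correlation ratio

$$\lambda(f)=\max_{g\in\mathcal D}\frac{|\langle f,g\rangle|}{\|f\|},$$

since an iteration applied to $f$ removes a fraction $\lambda^2(f)$ of its energy.

Davis, Mallat and Avellaneda [2, section 6.4] studied these questions for the union of the Dirac and Fourier bases of $\mathbf C^N$. For this dictionary Parseval's identity gives $\lambda\ge 1/\sqrt N$, with equality for a chirp. They modelled the renormalized pursuit as an ergodic map and derived its equilibrium from a diffusion approximation. In their model $\lambda$ settles near $2/\sqrt N$, and the coefficient moduli of the normalized residual, multiplied by $\sqrt N$, have the law

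$$x\log(2/x)\,dx,\qquad 0\le x\le 2. \tag{1}$$

Their experiments agree closely with both predictions. This suggests that the minimum of $\lambda$ is a transient phenomenon, and that the guaranteed decay rate might be improved by a constant factor, perhaps four, for almost every signal.

We show that no constant factor can be gained. In almost every dimension there is an open set of signals for which $\sqrt N\lambda$ eventually stays as close to $1$ as we wish. More generally, any value $c\ge1$ can take the place of $2$, and any law on $[0,c]$ allowed by Parseval's identity can take the place of (1). The law (1) itself occurs, to any accuracy, on periodic orbits.

The earlier results that we know do not decide this question. A matching pursuit is the error iteration of the greedy Kaczmarz method, for which Nutini et al. [10] give one-step and multi-step bounds. Their multi-step improvement uses differences between the norms of the rows, and it gives no gain for unit vectors. Locatello et al. [7] test the exponential bound on the canonical basis, where the pursuit stops within $N$ steps. The sharp lower bounds of Klusowski and Siegel [5] concern polynomial rates and use an infinite dictionary built for the purpose. Here the dictionary is fixed, and only the signal can be chosen.

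In section 2 we state the main theorem and its consequences. Section 3 shows how a pursuit can be forced to carry out a prescribed product of projections, which sends an open set of signals into a chosen subspace. In section 4 we use Gauss sums to construct a vector that is slowly contracted when one block of Diracs and one block of exponentials are removed in turn. Section 5 supplies a perturbed chirp which makes the greedy rule finish one block before it starts the other. We combine these constructions in section 6.

## 2 Asymptotic Residuals

We write $e(x)=e^{2\pi i x}$ and identify $\mathbf C^N$ with the functions on $\mathbf Z_N$. The Dirac-Fourier dictionary is

$$\mathcal D_N=\{\delta_t\}_{t\in \mathbf Z_N}\cup\{\phi_\xi\}_{\xi\in \mathbf Z_N},\qquad \phi_\xi(t)=N^{-1/2}e(t\xi/N).$$

We set $\hat f(\xi)=\langle f,\phi_\xi\rangle$ and call the support of $\hat f$ the *spectrum* of $f$. A *pursuit* of $f$ is any sequence

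$$R^0f=f,\qquad R^{n+1}f=R^nf-\langle R^nf,g_n\rangle g_n,$$

in which $g_n$ maximizes $|\langle R^nf,g\rangle|$ over $\mathcal D_N$. As long as $R^nf\ne0$, it satisfies

$$\|R^{n+1}f\|^2=(1-\lambda^2(R^nf))\,\|R^nf\|^2. \tag{2}$$

**Definition 2.1** *The two* **coefficient laws** *of $f\neq0$ are the empirical distributions of the $N$ numbers $\sqrt N|f(t)|/\|f\|$ and of the $N$ numbers $\sqrt N|\hat f(\xi)|/\|f\|$.*

The distance between two laws is the Kantorovich distance, the largest difference between their integrals against a 1-Lipschitz function. A property holds for *almost every $N$* if the integers for which it fails have natural density zero.

**Theorem 2.1** *Let $c\ge1$, let $\mu$ be a probability measure on $[0,c]$ with $\int x^2d\mu=1$, and let $\epsilon>0$. For almost every $N$ there exist a nonempty open set $O\subset\mathbf C^N$, a linear map $\Psi$ of rank at least two, integers $n_0\ge0$ and $n_1\ge1$, and a number $0<\sigma<1$ such that every pursuit of every $f\in O$ has the following properties.*

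1. *For all $j\ge0$, $R^{n_0+jn_1}f=\sigma^{2j}\Psi f\ne0$.*
2. *For all $n\ge n_0$, $|\sqrt N\lambda(R^nf)-c|<\epsilon$.*
3. *For all $n\ge n_0$, both coefficient laws of $R^nf$ are within $\epsilon$ of $\mu$.*

The hypotheses on $c$ and $\mu$ are necessary for such a statement to hold for every $\epsilon$. Indeed, a coefficient law of $f$ is supported in $[0,\sqrt N\lambda(f)]$ and has second moment one. The extreme case $c=1$ gives the lower bound announced in the introduction.

**Corollary 2.1** *Let $\epsilon>0$. For almost every $N$ there is an $f\ne0$ all of whose pursuits satisfy*

$$\Big(1-\frac{1+\epsilon}N\Big)^n\le\frac{\|R^nf\|^2}{\|f\|^2}\le\Big(1-\frac1N\Big)^n\qquad\text{for all }n\ge0.$$

*For some $n_0$, the same bounds hold for $\|R^{n_0+n}f\|^2/\|R^{n_0}f\|^2$ on a nonempty open set of signals.*

Proof: The upper bound holds for every signal, by (2). For the lower bound, apply the theorem with $c=1$, with $\mu$ the unit mass at $1$, and with accuracy $\sqrt{1+\epsilon}-1$. Any vector of $\Psi O$ serves for the first assertion. □

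If $g_n$ were drawn uniformly at random from $\mathcal D_N$, as in the randomized Kaczmarz method [12], the expected energy would be exactly $(1-1/N)^n\|f\|^2$. On the open set of the corollary, greedy selection improves this exponent by a factor of at most $1+\epsilon+o(1)$.

Suppose next that ties are broken as in [2], by a choice function defined on sets of maximizers. The renormalized pursuit then acts on the lines of $\mathbf C^N$.

**Corollary 2.2** *For $f\in O$, the lines $\mathbf CR^nf$ form an eventually periodic sequence, so their empirical measures converge to an invariant measure $\pi_f$. For every countable family of probability measures, the set of $f\in O$ for which $\pi_f$ belongs to the family has Lebesgue measure zero.*

Proof: Periodicity follows from property 1, and $\pi_f$ has an atom at the line $\mathbf C\Psi f$. A countable family of probability measures has countably many atoms. Since $\Psi$ has rank at least two, the preimage of each line is a proper subspace. □

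The proof of the theorem uses factorizations of the dimension. When $L$ and $M$ are coprime, the Chinese remainder theorem identifies $\mathbf C^{LM}$ with $\mathbf C^L\otimes\mathbf C^M$. The dictionary $\mathcal D_{LM}$ then consists of the vectors $\delta_t\otimes\delta_s$ and $\phi_\xi\otimes\phi_\omega$. We label times and frequencies accordingly, and we reorder tensor factors freely.

## 3 Forcing a Pursuit into a Subspace

The periodic orbits that we construct lie in a proper subspace. A component orthogonal to all the selected vectors never decays, so it is not enough for a pursuit to come near this subspace. In this section we show how an open set of signals can enter it exactly.

### 3.1 Attainable Subspaces

**Definition 3.1** *A* **time cut** *is the orthogonal projection that sets a given set of Dirac coefficients to zero. A* **frequency cut** *does the same for Fourier coefficients. A subspace of $\mathbf C^L$ is* **attainable** *if it is obtained from $\mathbf C^L$ by finitely many moves $V\mapsto\Pi V$, where $\Pi$ is the cut that deletes the support, or the spectrum, of a vector of $V$.*

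A pursuit can be made to execute these moves once a large enough tensor factor is added.

**Proposition 3.1** *Let $V\subset\mathbf C^L$ be attainable, and let $M>4L$ be coprime to $L$. There are an integer $n_0$ and a linear surjection $\Psi:\mathbf C^{LM}\to V\otimes\mathbf C^M$ with the following property. For every nonempty relatively open $U\subset V\otimes\mathbf C^M$, there is a nonempty open $O\subset \mathbf C^{LM}$ on which every pursuit satisfies $R^{n_0}f=\Psi f\in U$.*

Proof: The assertion is clear for $V=\mathbf C^L$. We assume it for $V$ and prove it for $\Pi V$, where $\Pi$ deletes the support of $x\in V$. The case of a spectrum is symmetric.

Let $y(s)=2^{-s}$ for $0\le s<M$, and let $v=x\otimes y$. Consider a nonempty subset $F$ of the support of $v$, and set $\tau=\max_F|v|$. Summing a geometric series for each value of the first coordinate gives $\|v1_F\|_1\le2L\tau$. Hence

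$$\|\widehat{v1_F}\|_\infty\le\theta\tau,\qquad \theta=2\sqrt{L/M}<1.$$

Now let $\|f\|<\rho$ and consider the signal $Cv+f$, with $C>0$. Suppose that the pursuit has so far deleted exactly the points of $\operatorname{supp}v\setminus F$. The largest Dirac coefficient on $F$ is at least $C\tau-\rho$. Every other Dirac coefficient off $F$, and every Fourier coefficient, is at most $\theta C\tau+\rho$. If $C$ is large in terms of $v$ and $\rho$, the next selection is therefore in $F$. After $|\operatorname{supp}v|$ steps the residual is

$$(\Pi\otimes I)(Cv+f)=(\Pi\otimes I)f.$$

Given a nonempty open $U\subset\Pi V\otimes\mathbf C^M$, choose $\rho$ so that

$$U'=\{f\in V\otimes\mathbf C^M:\ \|f\|<\rho,\ (\Pi\otimes I)f\in U\}$$

is nonempty. The induction hypothesis, applied to the open subset $Cv+U'$ of $V\otimes\mathbf C^M$, completes the proof. □

Every subspace contains a vector of *maximal support*, whose support contains the supports of all its other vectors. The same is true for spectra.

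**Lemma 3.1** *If $V$ is attainable and a cut $\Pi$ satisfies $\Pi V\subset V$, then $\Pi V$ is attainable.*

Proof: We have $V=\Pi V\oplus(I-\Pi)V$. If $\Pi$ is a time cut, delete the support of a vector of maximal support in $(I-\Pi)V$. This annihilates the second summand and fixes the first. For a frequency cut, use spectra. □

### 3.2 Products of Cuts

A move requires a vector with the right support, and the move destroys that vector. The next proposition uses auxiliary factors to keep such vectors in reserve. It allows us to perform any sequence of cuts while losing only a small part of each auxiliary factor. For coprime $A,B\ge2$, let

$$Z_{A,B}=\delta_0^\perp\otimes\phi_0^\perp\subset\mathbf C^A\otimes\mathbf C^B.$$

**Proposition 3.2** *Let $\Pi=\Pi_k\cdots\Pi_1$ be a product of cuts of $\mathbf C^L$ that alternate between time and frequency. Let $A_2,B_2,\dots,A_k,B_k\ge2$ be pairwise coprime and coprime to $L$. Then*

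$$(\Pi\mathbf C^L)\otimes Z_{A_2,B_2}\otimes\cdots\otimes Z_{A_k,B_k}$$

*is attainable.*

Proof: We use induction on $k$, for all $L$ at once. The case $k=1$ is a single move. For $k\geq2$, suppose that $\Pi_k$ is a time cut. The other case follows by exchanging time with frequency and $A_k$ with $B_k$. Write $A=A_k$ and $B=B_k$, and let $E_i$ be the set deleted by $\Pi_i$.

For $i<k$ we define a cut $\Pi_i'$ of $\mathbf C^L\otimes\mathbf C^A\otimes\mathbf C^B$, of the same type as $\Pi_i$. It deletes

$$E_i\times(\mathbf Z_A\setminus0)\times\mathbf Z_B\quad\text{in time},\qquad\text{or}\qquad E_i\times\mathbf Z_A\times(\mathbf Z_B\setminus0)\quad\text{in frequency}.$$

Let $G$ delete the frequencies $\mathbf Z_L\times\{0\}\times\{0\}$. Since $G\Pi_{k-1}'$ is a single frequency cut, $\Pi'=G\Pi_{k-1}'\cdots\Pi_1'$ is an alternating product of $k-1$ cuts. By induction, $(\operatorname{range}\Pi')\otimes Z'$ is attainable, where $Z'$ is the product of the spaces $Z_{A_i,B_i}$ with $i<k$.

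Every $\Pi_i'$ fixes $1_{E_k}\otimes\delta_0\otimes\phi_0$. The range of $\Pi'$ therefore contains

$$G(1_{E_k}\otimes\delta_0\otimes\phi_0)=1_{E_k}\otimes(\delta_0-1/A)\otimes\phi_0,$$

whose support is $E_k\times\mathbf Z_A\times\mathbf Z_B$. We tensor this vector with a vector of maximal support in $Z'$ and delete the support of the result. This shows that $(\operatorname{range}\Pi'')\otimes Z'$ is attainable, where $\Pi''=(\Pi_k\otimes I\otimes I)\Pi'$.

It remains to discard the reserve. Let $\Pi_A$ be the time cut that deletes time $0$ in the factor $\mathbf C^A$. Let $\Pi_B$ be the frequency cut that deletes frequency $0$ in the factor $\mathbf C^B$. All time cuts in $\Pi''$ act as the identity on $\mathbf C^B$, so $\Pi_B$ commutes with every factor of $\Pi''$. By lemma 3.1 we may apply $\Pi_B$ to the range of $\Pi''$. Since $G\Pi_B=\Pi_B$,

$$\Pi_B\Pi''=(\Pi_k\otimes I\otimes I)\Pi_{k-1}'\cdots\Pi_1'\Pi_B .$$

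All frequency cuts on the right act as the identity on $\mathbf C^A$, so every factor commutes with $\Pi_A$. We may thus apply $\Pi_A$ as well. On the range $\mathbf C^L\otimes Z_{A,B}$ of $\Pi_A\Pi_B$, each $\Pi_i'$ agrees with $\Pi_i\otimes I\otimes I$. The range of $\Pi_A\Pi_B\Pi''$ is therefore $(\Pi\mathbf C^L)\otimes Z_{A,B}$. □

## 4 A Slowly Contracted Vector

We now construct two nearly parallel unit vectors. The first has constant modulus on a fraction about $1/d$ of the times, and the second has constant Fourier modulus on the same fraction of the frequencies. The coefficients of their difference will reproduce the law $\mu$.

Fix $c$, $\mu$ and $\epsilon$ as in theorem 2.1, and set $\kappa=c+\epsilon/2$. In this section and in section 6, $o(1)$ refers to $d\to\infty$ through odd integers. All estimates are uniform in the choices made after $d$, and their constants depend only on $c$, $\mu$ and $\epsilon$.

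### 4.1 Choice of Phases

Using quantiles of $\mu$, choose numbers $x_j=x_{-j}\in[0,c]$, for $j\in\mathbf Z_d\setminus0$, whose empirical distribution tends to $\mu$. In particular,

$$\sum_{j\ne0}x_j^2=(1+o(1))\,d. \tag{3}$$

Let $\mathbf T$ be the unit circle. For $\gamma\in\mathbf T^d$ we set

$$W_\gamma(j)=\frac1d\sum_{s\in\mathbf Z_d}\gamma_s\,e(-js/d),$$

so that $\sum_j|W_\gamma(j)|^2=1$. Let $U_d$ be the open set of $\gamma\in\mathbf T^d$ for which there is a $j_0$ with

$$\big|\,d\,|W_\gamma(j_0+j)|-\kappa x_j\big|<d^{-1/3}\qquad\text{for all }j\ne0. \tag{4}$$

It is invariant under multiplication by the closed subgroup

$$\Gamma=\{(z\,e(ks/d))_{s\in\mathbf Z_d}:\ z\in\mathbf T,\ k\in\mathbf Z_d\}.$$

**Lemma 4.1** *The set $U_d$ is nonempty for all large odd $d$.*

Proof: Let $u_0=0$ and $u_j=u_{-j}=\pm x_j$, with independent fair signs for $1\le j\le(d-1)/2$. The numbers

$$\theta_s=\frac\kappa d\sum_ju_j\,e(js/d)$$

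are real and have mean zero. Each changes by $O(1/d)$ when one sign is changed. For $j\ne0$, the convolution $(u*u)_j=\sum_iu_iu_{j-i}$ has mean $O(1)$, since only the term with $2i=j$ contributes. It changes by $O(1)$ when one sign is changed. The bounded differences inequality [9] and a union bound give signs for which

$$\max_s|\theta_s|=O\big(\sqrt{\log d/d}\big),\qquad\max_{j\ne0}|(u*u)_j|=O\big(\sqrt{d\log d}\big).$$

Take $\gamma_s=e^{i\theta_s}$ and expand the exponential to second order. For $j\neq0$ we obtain

$$W_\gamma(j)=\frac{i\kappa u_j}d-\frac{\kappa^2(u*u)_j}{2d^2}+O\big((\log d/d)^{3/2}\big).$$

This implies (4) with $j_0=0$. □

### 4.2 Gauss Sums

Let $p$ be prime, and let $\rho$ be a nontrivial multiplicative character modulo $p$, extended by $\rho(0)=0$. Then

$$\hat\rho=\gamma(\rho)\,\bar\rho,\qquad|\gamma(\rho)|=1, \tag{5}$$

where $\gamma(\rho)=\hat\rho(1)$ is a normalized Gauss sum. We want to realize a point of $U_d$ by such sums. Katz [4, theorem 9.5] proved their joint equidistribution when a character varies over the whole character group; see also [11]. We need characters of a fixed order $m$, so that their values can be generated in a tensor factor $\mathbf C^m$. In this setting the statement follows by a standard argument from three classical theorems, which we recall.

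Let $q\ge3$, and let $\mathfrak p$ be a prime ideal of $\mathbf Q(e(1/q))$ not dividing $q$. Let $\chi_{\mathfrak p}$ be the $q$-th power residue character of its residue field. Let $g_{\mathfrak p}(a)$ be minus the unnormalized Gauss sum of $\chi_{\mathfrak p}^a$ with respect to a nontrivial additive character. If $a_1,\dots,a_k$ are nonzero modulo $q$ and their sum is zero modulo $q$, then $J(\mathfrak p)=\prod_ig_{\mathfrak p}(a_i)$ belongs to $\mathbf Q(e(1/q))$ and does not depend on the additive character.

- **Weil [14].** The map $\mathfrak p\mapsto J(\mathfrak p)/(\mathrm N\mathfrak p)^{k/2}$ defines a unitary Hecke character.
- **Stickelberger** (see [13, chapter 6]). If $\mathfrak p$ has degree one, its conjugates can be indexed by $u\in\mathbf Z_q^\times$, independently of the $a_i$, so that the valuation of $J(\mathfrak p)$ at the conjugate of index $u$ is $\sum_i\{ua_i/q\}$. Braces denote fractional parts.
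- **Hecke** (see [6, chapter XV]). For a nontrivial unitary Hecke character $\Lambda$, the sum $\sum_{\mathfrak p}\Lambda(\mathfrak p)(\mathrm N\mathfrak p)^{-\beta}$ stays bounded as $\beta\downarrow1$. For the trivial character it is $\log\frac1{\beta-1}+O(1)$. In both cases the primes of degree greater than one contribute $O(1)$.

**Lemma 4.2** *Suppose that $U_d$ is nonempty, and let $m>d$ be prime. Let $\mathcal P(d,m)$ be the set of primes $p\equiv1\pmod{dm}$ that have characters $\chi$ of order $m$ and $\psi$ of order $d$ with*

$$(\gamma(\chi\psi^s))_{s\in\mathbf Z_d}\in U_d.$$

*Then $\sum_{p\in\mathcal P(d,m)}1/p=\infty$.*

Proof: Set $q=dm$ and $a_s=d+ms$ for $0\le s<d$. These residues are nonzero modulo $q$. For a prime $\mathfrak p$ of degree one over $p$, take $\chi=\chi_{\mathfrak p}^d$ and $\psi=\chi_{\mathfrak p}^m$, and write

$$\gamma_s(\mathfrak p)=\gamma(\chi\psi^s)=-g_{\mathfrak p}(a_s)/\sqrt p .$$

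We show that these vectors are equidistributed in $\mathbf T^d/\Gamma$.

The characters of this quotient are the monomials $\prod_s\gamma_s^{\nu_s}$ with $\nu\in\mathbf Z^d$,

$$\sum_s\nu_s=0,\qquad\sum_ss\nu_s\equiv0\pmod d.$$

For such a $\nu$ we have $\sum\nu_sa_s\equiv0\pmod q$. Write $\nu=\nu'-\nu''$, where all entries of $\nu''$ equal the same multiple of $q$, large enough to make $\nu'$ positive. The vectors $\nu'$ and $\nu''$ define two products $J'$ and $J''$ with the same number of factors. By Weil's theorem $\Lambda_\nu=J'/J''$ is a unitary Hecke character. Its value at a prime of degree one is $\prod_s\gamma_s(\mathfrak p)^{\nu_s}$.

Suppose that $\Lambda_\nu$ is trivial. By Stickelberger's theorem, $\sum_s\nu_s\{ua_s/q\}=0$ for every unit $u$. Take $u\equiv1\pmod d$ and $u\equiv k\pmod m$, where $1\le k<m$. Then

$$0=\sum_s\nu_s\Big\{\frac km+\frac sd\Big\}=\sum_s\frac{s\nu_s}d-\sum_{s\ge d(1-k/m)}\nu_s .$$

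Since $m>d$, the integer $\lceil d(1-k/m)\rceil$ takes each of the values $1,\dots,d$. The tails $\sum_{s\ge j}\nu_s$ for $1\le j\le d$ are therefore all equal, and the last one is empty. Hence $\nu_1=\dots=\nu_{d-1}=0$, and so $\nu=0$.

Give each point $\gamma(\mathfrak p)$ the weight $p^{-\beta}/\log\frac1{\beta-1}$. By Hecke's theorem and Weyl's criterion, the resulting measures on $\mathbf T^d/\Gamma$ converge to Haar measure as $\beta\downarrow1$. The image of $U_d$ is open and nonempty, so the sum of $1/p$ over the ideals with $\gamma(\mathfrak p)\in U_d$ diverges. At most $q$ ideals lie over each $p$. □

### 4.3 Two Nearly Parallel Vectors

Let $d$ be large, let $p\in\mathcal P(d,m)$, and let $\chi$, $\psi$, $W=W_\gamma$ and $j_0$ be as in lemma 4.2 and (4). For $j\in\mathbf Z_d$ define

$$H_j=\{t:\psi(t)=e(j/d)\},\qquad T_j=H_{j_0+j},\qquad\omega_j=|W(j_0+j)|.$$

The sets $H_j$ partition $\mathbf Z_p\setminus0$, and each has $h=(p-1)/d$ elements. We put $\sigma=\omega_0$ and $\alpha=1-\sigma^2$. From (3), (4) and $\sum\omega_j^2=1$ we obtain

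$$\omega_j=\frac{\kappa x_j+o(1)}d\quad(j\ne0),\qquad\alpha=\frac{\kappa^2+o(1)}d. \tag{6}$$

In particular $0<\sigma<1$. Define unit vectors $a,b\in\mathbf C^p$ by

$$a=h^{-1/2}\chi1_{H_0},\qquad\hat b=\frac{W(j_0)}\sigma\,h^{-1/2}\bar\chi1_{T_0}.$$

We expand $\chi1_{H_j}=d^{-1}\sum_se(-js/d)\chi\psi^s$ and apply (5). This gives $\hat a(0)=b(0)=0$ and, on $H_j$,

$$\hat a=h^{-1/2}W(j)\,\bar\chi,\qquad b=\frac{W(j_0)}\sigma\,h^{-1/2}\,\overline{W(j_0+j)}\,\chi .$$

Let $P$ be the time cut that keeps $H_0$, and let $Q$ be the frequency cut that keeps $T_0$. The last formulas show that

$$Qa=\sigma b,\qquad Pb=\sigma a,\qquad|\hat a|=\frac{\omega_j}{\sqrt h}\ \text{on }T_j,\qquad|b|=\frac{\omega_j}{\sqrt h}\ \text{on }H_j. \tag{7}$$

Set $r=a-\sigma b$ and $r'=b-\sigma a$. Both have squared norm $\alpha$, and

$$Pr=\alpha a,\quad Qr=0,\quad(I-P)r=-\sigma r',\qquad Qr'=\alpha b,\quad Pr'=0,\quad(I-Q)r'=-\sigma r. \tag{8}$$

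Deleting $H_0$ and then $T_0$ thus multiplies $r$ by $\sigma^2$. We next show that $r$ can be produced exactly by cuts. We write $\ell_m$ for the Legendre symbol modulo $m$.

**Proposition 4.1** *There is an alternating product of five cuts of $\mathbf C^p\otimes\mathbf C^m$ whose range is the line spanned by $r\otimes(\ell_m\phi_1)$.*

Proof: The first cut keeps only the frequency $(0,0)$, and its range consists of the constants. We follow a generator of this line, up to nonzero scalars.

The second cut keeps the times $(t,s)$ with $t\in H_0$ and $e(-s/m)=\chi(t)$. There is exactly one such $s$ for each $t\in H_0$.

The third cut keeps the frequencies $T_0\times\{1\}$. The projection of $\delta_s$ on $\phi_1$ is $m^{-1/2}e(-s/m)\phi_1$. The generator therefore becomes $Qa\otimes\phi_1$, which is a multiple of $b\otimes\phi_1$.

The fourth cut keeps the times with $t\in H_0$ and $\ell_m(s)=1$, and those with $t\notin H_0$ and $\ell_m(s)=-1$. It produces

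$$Pb\otimes(1_{\{\ell_m=1\}}\phi_1)+(b-Pb)\otimes(1_{\{\ell_m=-1\}}\phi_1).$$

The fifth cut is $(I-Q)\otimes I$. Since $(I-Q)Pb=\sigma r$ and $(I-Q)b=0$, the result is $\sigma r\otimes(\ell_m\phi_1)$. □

## 5 Ordering the Selections

A pursuit deletes a block one coefficient at a time. If it does so in a bad order, the partial deletion creates a large coefficient in the other basis, and the pursuit leaves the block. We prevent this with an additional tensor factor whose moduli dictate a good order. As in Kahane's construction of ultraflat polynomials [3], we combine a chirp with a random correction.

**Lemma 5.1** *For every $\eta>0$ there is an $M_0(\eta)$ with the following property. If $M\ge M_0(\eta)$ and the largest square divisor of $M$ is at most $\sqrt M$, there is a $w\in\mathbf C^M$ such that*

1. *the numbers $|w(s)|$ are distinct and lie within $\eta$ of $1$;*
2. *$\hat w=\zeta\bar w$ for a constant $\zeta$ of modulus one;*
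3. *for every $\tau$, the Fourier coefficients of $w1_{\{|w|\ge\tau\}}$ have modulus at most $1+\eta$.*

By property 2, the bound in property 3 also holds for the inverse Fourier transform of $\hat w1_{\{|\hat w|\ge\tau\}}$.

Proof: In this proof, asymptotic notation refers to $M\to\infty$. The chirp $w_0(s)=e(s(s+M)/(2M))$ is even and $M$-periodic, and

$$w_0(s+k)=w_0(s)\,w_0(k)\,e(sk/M).$$

It follows that $\hat w_0=\zeta\bar w_0$ with $|\zeta|=1$. Define a linear operator $K$ by $\widehat{xw_0}=\zeta\bar w_0\,Kx$. The same identity shows that, for every integer $k$, the function $s\mapsto e(ks/M)$ is an eigenvector of $K$ with eigenvalue

$$\overline{w_0(k)}=e(-k/2)\,e(-k^2/(2M)). \tag{9}$$

We first construct a real function $u$ with distinct values such that

$$\sup_\tau\|K1_{\{u\ge\tau\}}\|_\infty\le1+o(1). \tag{10}$$

Let $\Delta=M^{-1/4}$ and $u(s)=\cos(2\pi s/M)+\Delta X_s$, where the $X_s$ are independent and have a fixed smooth density supported in $[-1,1]$. The probability that $u(s)\ge\tau$ is $F_\tau(s/M)$, where $F_\tau$ is smooth and 1-periodic, $0\le F_\tau\le1$, and $\|F_\tau'''\|_\infty=O(\Delta^{-3})$ uniformly in $\tau$. By the Cauchy-Schwarz inequality, its Fourier coefficients $c_k$ satisfy $\sum k^2|c_k|=O(\Delta^{-3})$. From (9) we obtain

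$$\big|K[F_\tau(\cdot/M)](s)-F_\tau(s/M-1/2)\big|\le\frac\pi M\sum_kk^2|c_k|=O(M^{-1/4}).$$

The variables $1_{\{u(s)\ge\tau\}}-F_\tau(s/M)$ are independent, centered and bounded by one. They vanish unless $|\cos(2\pi s/M)-\tau|\le\Delta$, which holds for $O(M\sqrt\Delta)=O(M^{7/8})$ values of $s$. The matrix entries of $K$ have modulus $M^{-1/2}$. By Hoeffding's inequality, a given entry of $K[1_{\{u\ge\tau\}}-F_\tau(\cdot/M)]$ exceeds $M^{-1/32}$ in modulus with probability at most $4\exp(-c_1M^{1/16})$, for a constant $c_1>0$.

A union bound controls all entries for all $\tau\in M^{-3}\mathbf Z\cap[-3,3]$. Moreover, with probability $1-O(M^{-1}\Delta^{-1})$, no two values of $u$ are within $M^{-3}$ of each other. These thresholds then produce all the sets $\{u\ge\tau\}$. Thus (10) holds with probability tending to one.

Let $g^2$ be the largest square divisor of $M$. We modify $u(0),\dots,u(g-1)$ so that $u$ has the same sum on each residue class modulo $g$. The sums of the unmodified values in the different classes are almost surely distinct. We can therefore choose the common sum so that all values of $u$ remain distinct. Each set $\{u\ge\tau\}$ changes by at most $g$ points, and $g/\sqrt M\le M^{-1/4}$, so (10) still holds.

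Write $u(s)=\sum_{k\in\mathbf Z_M}u_ke(ks/M)$. The modification makes $u_k$ vanish when $k$ is a nonzero multiple of $M/g$ in $\mathbf Z_M$. If $w_0(k)=-1$, then $k\ne0$ and $M$ divides $k^2$, so $k$ is such a multiple. We set

$$v(s)=\sum_{k:\,w_0(k)\ne-1}\frac{2u_k}{1+\overline{w_0(k)}}\,e(ks/M).$$

Then $v+Kv=2u$. Since $u_{-k}=\bar u_k$ and $w_0$ is even, we also have $Kv=\bar v$. Hence $\operatorname{Re}v=u$.

Finally, let $w=(1+\delta v)w_0$ for a small $\delta>0$. Its transform is $\zeta\bar w_0(1+\delta\bar v)=\zeta\bar w$. Since $|w|^2=1+2\delta u+\delta^2|v|^2$, the values of $|w|$ are in the same strict order as those of $u$ when $\delta$ is small enough. Properties 1 and 3 follow from (10) by taking first $M$ large and then $\delta$ small. □

## 6 Periodic Pursuits

We now prove theorem 2.1. We fix a large odd $d$ and set $\eta=d^{-3}$. How large $d$ must be depends only on $c$, $\mu$ and $\epsilon$, and is determined by the estimates of section 6.3.

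### 6.1 Choice of the Dimension

**Lemma 6.1** *Almost every $N$ has a factorization*

$$N=LM,\qquad L=p\,m\prod_{i=2}^5A_iB_i,$$

*with the following properties. The ten factors of $L$ are distinct primes, and $p\in\mathcal P(d,m)$. The other nine exceed $1/\eta$ and are congruent to $1$ modulo $4$. The integer $M$ is coprime to $L$, exceeds $4L/\eta^2$, and satisfies the hypotheses of lemma 5.1.*

Proof: For finitely many primes $q$, the events that $q$ divides $N$ exactly once are independent with respect to natural density, and have densities $(1-1/q)/q$. Consider a set of primes with divergent reciprocal sum, an integer $k$ and a number $\delta>0$. By Chebyshev's inequality the set has a finite subset such that, outside a set of density less than $\delta$, at least $k$ of its members divide $N$ exactly once.

We apply this with $k=10$ to the primes that exceed $1/\eta$ and are congruent to $1$ modulo $4$, and obtain a finite set $\mathcal M$. For each $m\in\mathcal M$, lemma 4.2 lets us apply it to $\mathcal P(d,m)$, with $k=1$ and with $\delta/|\mathcal M|$ in place of $\delta$. Outside a set of density less than $2\delta$ we can now choose $m$, then $p$, and then eight further primes from $\mathcal M$, all distinct and dividing $N$ exactly once. Their product $L$ is bounded independently of $N$.

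The integers $N$ with a square divisor greater than $N^{1/3}$ have density zero. For all sufficiently large remaining $N$, the cofactor $M=N/L$ has the required properties. Since $\delta$ is arbitrary, the lemma follows. □

### 6.2 The Target Subspace

Fix such an $N$, and let

$$Z=\mathbf C(\ell_m\phi_1)\otimes Z_{A_2,B_2}\otimes\cdots\otimes Z_{A_5,B_5}.$$

By propositions 4.1 and 3.2, the subspace $r\otimes Z$ of $\mathbf C^L$ is attainable. We need a vector of $Z$ that is flat in both bases, and we use a variant of Björck's sequences [1].

For a prime $A\equiv1\pmod4$ we have $\hat\ell_A=\ell_A$. The vector

$$z_A=\frac{\ell_A^2+i\sqrt{A-2}\;\ell_A}{\sqrt{A-1}}$$

vanishes at $0$ and has modulus one elsewhere. The transform of its numerator is $(A-1)/\sqrt A$ at $0$, and is $-1/\sqrt A\pm i\sqrt{A-2}$ elsewhere. Thus $|\hat z_A|=\sqrt{1-1/A}$ everywhere. Let $\check z_B$ denote the inverse Fourier transform of $z_B$, and set

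$$z=\sqrt m\,(\ell_m\phi_1)\otimes\bigotimes_{i=2}^5(z_{A_i}\otimes\check z_{B_i})\in Z.$$

This vector has maximal support and maximal spectrum in $Z$. Each of $z$ and $\hat z$ vanishes on a fraction $O(\eta)$ of its domain, and has a constant modulus $1+O(\eta)$ on the rest.

Let $w$ be given by lemma 5.1, and put

$$Y=Z\otimes\mathbf C^M,\qquad y=z\otimes w\in Y.$$

The nonzero values of $y$ and $\hat y$ have modulus $1+O(\eta)$, and $\|y\|^2=(1+O(\eta))N/p$. We study the pursuit of $r\otimes y$ and of its neighbors in $r\otimes Y$.

### 6.3 One Period of the Pursuit

Let $S=H_0\times\operatorname{supp}y$. We call a set $E\subset S$ *leading* for $y$ if the values of $|a\otimes y|$ on $E$ are at least as large as its values on $S\setminus E$. By (8), deleting the times $E$ from $r\otimes y$ leaves

$$f_E=r\otimes y-\alpha\,(a\otimes y)1_E. \tag{11}$$

The function $|a\otimes z|$ is constant on its support, and the values of $|w|$ are distinct. A leading set therefore consists of a product $H_0\times\operatorname{supp}z\times\{|w|\ge\tau\}$ and at most $L$ further points. These points contribute $O(L/\sqrt{hN})=O(\eta/\sqrt h)$ to any Fourier coefficient of $(a\otimes y)1_E$. By lemma 5.1, at a frequency with first coordinate $\xi\in\mathbf Z_p$ we have

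$$\big|\widehat{(a\otimes y)1_E}\big|\le|\hat a(\xi)|+O(\eta/\sqrt h). \tag{12}$$

Equations (6), (7), (8), (11) and (12) give the following estimates, uniformly over leading sets $E$. In the table $t$ and $\xi$ denote first coordinates, and $y$ and $\hat y$ are evaluated at the remaining coordinates.

| Dictionary vector $g$ | $\sqrt h\,\lvert\langle f_E,g\rangle\rvert$ |
|---|---|
| Dirac in $S\setminus E$ | $\alpha+O(\eta)$ |
| any other Dirac with $t\in H_0\cup\{0\}$ | $0$ |
| Dirac with $t\in H_j$, $j\ne0$ | $\sigma\omega_j\lvert y\rvert$ |
| exponential with $\xi\in T_0$ | at most $\alpha\sigma+O(\eta)$ |
| exponential with $\xi\in T_j$, $j\ne0$ | $\omega_j\lvert\hat y\rvert+O(d^{-2})$ |
| exponential with $\xi=0$ | $O(\eta)$ |

By (6), and since $x_j\le c<\kappa$,

$$\alpha-\alpha\sigma=\frac{\alpha^2}{1+\sigma}=\frac{\kappa^4+o(1)}{2d^2},\qquad\alpha-\max_{j\ne0}\omega_j\ge\frac{\kappa(\kappa-c)+o(1)}d.$$

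Recall that $\eta=d^{-3}$. For large $d$ we conclude:

**(A)** Every Dirac coefficient of $f_E$ in $S\setminus E$ is strictly larger in modulus than every coefficient in the other five rows of the table.

The squared norm of $f_E$ lies between $\|f_S\|^2=\sigma^2\alpha\|y\|^2$ and $\|f_\emptyset\|^2=\alpha\|y\|^2$. Hence

$$h\|f_E\|^2=(\kappa^2+o(1))\,N/d^2 .$$

The normalized coefficients $\sqrt N|\langle f_E,g\rangle|/\|f_E\|$ are therefore the entries of the table multiplied by $(1+o(1))d/\kappa$. Those in the first row equal $\kappa+o(1)$, and none exceeds $\kappa+o(1)$. Those in the third and fifth rows equal $x_j+o(1)$, except where $y$ or $\hat y$ vanishes. These exceptions and the remaining rows make up a fraction $O(1/d)$ of each basis. Since the classes have equal sizes and the empirical distribution of the $x_j$ tends to $\mu$, we obtain for large $d$:

**(B)** If $E\ne S$, then $|\sqrt N\lambda(f_E)-c|<\epsilon$, and both coefficient laws of $f_E$ are at distance less than $\epsilon$ from $\mu$.

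Now let $y'\in Y$ be close to $y$. It has the same support and spectrum as $y$, because these are maximal in $Y$. Every set that is leading for $y'$ is leading for $y$, because strict inequalities between values of $|y|$ persist. Statements (A) and (B) amount to finitely many strict inequalities between continuous functions. They therefore remain true with $y'$ in place of $y$, for all $y'$ in a neighborhood $U$ of $y$ in $Y$.

Consider any pursuit of $r\otimes y'$, with $y'\in U$. Suppose that it has deleted a set $E\ne S$ which is leading for $y'$. By (A), it next deletes a point of $S\setminus E$ at which $|a\otimes y'|$ is largest, and the enlarged set is again leading. It thus deletes all of $S$, and by (8) it arrives at $-\sigma r'\otimes y'$. Statement (B) applies to each residual before that one.

Formulas (7) and (8), the properties of $z$, and the bounds of lemma 5.1 are unchanged when we exchange time with frequency, $a$ with $b$, and $H_j$ with $T_j$. The same argument therefore applies to $r'\otimes y'$, after shrinking $U$ if necessary. The pursuit deletes exactly the frequencies $T_0\times\operatorname{supp}\hat y$, its residuals satisfy the bounds in (B), and by (8) it arrives at $\sigma^2r\otimes y'$. The two stages together take

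$$n_1=h\,(|\operatorname{supp}y|+|\operatorname{supp}\hat y|)$$

iterations. The selection rule, the ratio $\lambda$ and the coefficient laws are invariant under scaling, so this description applies to every later period.

Finally, we apply proposition 3.1 to the attainable subspace $r\otimes Z$ and to the open subset $r\otimes U$ of $r\otimes Y$. We obtain $n_0$, a linear map $\Psi$ of rank $\dim Y\ge2$, and a nonempty open set $O\subset\mathbf C^N$ on which every pursuit satisfies $R^{n_0}f=\Psi f\in r\otimes U$. This proves theorem 2.1. □

## 7 Conclusion

In almost every dimension, the late residuals of a Dirac-Fourier pursuit can have, to a prescribed accuracy and on an open set of signals, any normalized correlation ratio and any common bounded coefficient law compatible with Parseval's identity. In particular, the rate guaranteed by a single iteration cannot be improved by a constant factor by running the pursuit longer or by excluding a null set. The value $2/\sqrt N$ and the law (1) cannot hold for almost every non-terminating pursuit in these dimensions.

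Two questions remain open. Our construction needs several distinct prime factors, so it says nothing when $N$ is a prime or a power of two. It also gives no useful lower bound on the measure of the open set $O$. The model of [2] may well describe the pursuit of a Gaussian white noise with probability tending to one as $N$ grows. A proof of such a statement would have to allow for an exceptional set with nonempty interior.

## References

[1] G. Björck, "Functions of modulus 1 on $Z_n$ whose Fourier transforms have constant modulus, and 'cyclic $n$-roots'," *Recent Advances in Fourier Analysis and Its Applications*, Kluwer, 131-140, 1990.

[2] G. Davis, S. Mallat, and M. Avellaneda, "Adaptive greedy approximations," *Constructive Approximation*, Vol. 13, 57-98, 1997.

[3] J.-P. Kahane, "Sur les polynômes à coefficients unimodulaires," *Bulletin of the London Mathematical Society*, Vol. 12, 321-342, 1980.

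[4] N. M. Katz, *Gauss Sums, Kloosterman Sums, and Monodromy Groups*, Princeton University Press, 1988.

[5] J. M. Klusowski and J. W. Siegel, "Sharp convergence rates for matching pursuit," arXiv:2307.07679, 2023.

[6] S. Lang, *Algebraic Number Theory*, second edition, Springer-Verlag, 1994.

[7] F. Locatello, R. Khanna, M. Tschannen, and M. Jaggi, "A unified optimization view on generalized matching pursuit and Frank-Wolfe," arXiv:1702.06457, 2017.

[8] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. on Signal Processing*, Vol. 41, 3397-3415, 1993.

[9] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, Cambridge University Press, 148-188, 1989.

[10] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, and A. Virani, "Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph," arXiv:1612.07838, 2016.

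[11] A. Rojas-León, "Equidistribution and independence of Gauss sums," arXiv:2207.12439, 2022.

[12] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *Journal of Fourier Analysis and Applications*, Vol. 15, 262-278, 2009.

[13] L. C. Washington, *Introduction to Cyclotomic Fields*, second edition, Springer-Verlag, 1997.

[14] A. Weil, "Jacobi sums as 'Grössencharaktere'," *Transactions of the American Mathematical Society*, Vol. 73, 487-495, 1952.
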